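# A Sharp Error Bound in Degree and Resolution for Sum-of-Squares Approximations to Robust Semidefinite Programs with Functional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jennawasin and Oishi proved, under strict feasibility and boundedness assumptions, that the region-dividing sum-of-squares approximation to a robust semidefinite program with a functional variable has error $O(h)$, where $h$ is the resolution of the division. Their bound does not improve with the degree $k$ of the functional variable. Under the same assumptions, and with sum-of-squares bases growing with $k$, we prove an error bound of order $h/(k+1)$. It is explicit up to an absolute constant and applies once it is small relative to the feasibility margin. For affine parameter dependence, a fixed normalized accuracy needs no division and only a degree logarithmic in the matrix size, regardless of the number $p$ of parameters. The order $h/(k+1)$ is optimal. On divisions into cubes, the dependence on $p$ and on the size $\rho$ of the parameter-dependent block is also optimal when $\rho\ge4\min\{p,k+1\}^2$.

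## 1. INTRODUCTION

Many questions in robust control lead to a linear matrix inequality (LMI) that must hold for every value of an uncertain parameter. Some of the unknowns, such as a Lyapunov matrix, may themselves depend on that parameter. This gives a robust semidefinite program (robust SDP) with a functional variable:

$$
\text{minimize } c^Tx\quad\text{subject to}\quad F(x,\phi(\theta),\theta)\succeq O,\quad\forall\theta\in\Theta. \tag{1}
$$

The unknowns are a vector $x$ and a piecewise continuous function $\phi:\Theta\to\mathbb R^{n_\phi}$. The symmetric $m\times m$ matrix $F(x,a,\theta)$ is affine in $(x,a)$ and polynomial in $\theta$. The set $\Theta$ is a $p$-dimensional interval, scaled to lie in $[-1,1]^p$. We write $v_{\rm opt}$ for the optimal value.

There are two standard ways to approximate (1) with sums of squares (SOS). One raises the degree of a polynomial $\phi$. Its convergence follows from results of Bliman [3] and Scherer and Hol [4], which give no rate. The other fixes the degree and divides $\Theta$. Jennawasin and Oishi [1, Theorem 2] proved that its error is at most a constant times the maximum radius $h$ of the subregions. Oishi [2] proved the corresponding bound for matrix dilation. On a cube, reducing these bounds by a factor $\epsilon$ takes at least $\epsilon^{-p}$ subregions, whatever the degree.

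We give one bound for both kinds of refinement. Let $\phi$ have total degree $k$ on each subregion, and let $\theta$ enter only a block of $F$ of size at most $\rho$. Put

$$
K=k+1,\qquad q=\min\{p,K\},\qquad \ell=\min\{q,\,1+\log\rho\}.
$$

Under the assumptions of [1], the error is bounded by an absolute constant times a condition number times

$$
\mathcal E=L\,h\,\frac{\sqrt{q\ell}}{K}+M\,h^2\,\frac{q^2}{K^2}, \tag{2}
$$

provided $\mathcal E$ is small relative to the feasibility margin. Here $L$ and $M$ measure the first- and second-order dependence of $F$ on $\theta$. The case $k=0$ recovers the theorem of [1]. Both terms are attained, up to absolute constants, on divisions into cubes when $\rho\ge4q^2$.

The closest quantitative results on the degree concern problems without a functional variable. For a fixed scalar polynomial on a cube, kernel methods [5], [6] give SOS errors of order $k^{-2}$ up to logarithms, and the optimal order $k^{-4}$ is announced in [7]. These rates do not carry over to (1), where we show that the worst-case order is $k^{-1}$. Logarithmic degree bounds at fixed additive accuracy are known for certain matrix norm problems [8]. We know of no earlier bound of the form (2) for problem (1).

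Several known ideas enter our proof. We use the Fejér–Korovkin (Jackson) kernel, as in [5]. The matrix multiplicative weights method [9] is combined with a minimax response in the manner of Blackwell's approachability [10], [11]. Lee, Raghavendra and Steurer [12] used learning arguments to obtain low-degree SOS approximations. The passage from analytic squares to polynomial squares follows Zhao and Gan [13, Lemmas 3.1, 3.2 and 5.1]; squared kernels also appear in [6]. Our construction combines these tools so that $\phi(\theta)$ is, up to truncation, the expected output of an algorithm that observes coordinates of $\theta$ with noise.

Section 2 collects elementary SOS certificates. Section 3 states the results and proves the upper bound. Section 4 gives the examples that prove the lower bounds, and Section 5 concludes.

## 2. SUM-OF-SQUARES POLYNOMIAL MATRICES

We write $\mathbb B=[-1,1]^p$, $\|\cdot\|$ for the spectral norm, and $\langle Y,H\rangle=\operatorname{tr}YH$. For a power series $E=\sum_\alpha E_\alpha\theta^\alpha$ with scalar or matrix coefficients, we use the submultiplicative norms

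$$
|E|_R=\sum_\alpha\|E_\alpha\|R^{|\alpha|},\qquad R=1,2.
$$

Let $d\ge1$ bound the total degree of $F$ in $\theta$, and let $d_i\ge1$ bound its degree in $\theta_i$. Define

$$
U=\{\alpha\in\mathbb Z_+^p:\ |\alpha|\le d,\ \alpha_i\le d_i\ \forall i\},\qquad
U_k=U+\{\alpha\in\mathbb Z_+^p:\ |\alpha|\le\lfloor k/2\rfloor\}.
$$

Both sets are closed under decreasing a coordinate.

**Definition 1.** A polynomial matrix is *SOS with respect to $U_k$* if it equals $T^TT$ for a real polynomial matrix $T$ with all exponents in $U_k$. The convex cone $\mathcal Q_k$ consists of the matrices $S_0+\sum_{i=1}^p(1-\theta_i^2)S_i$ in which every $S_i$ is SOS with respect to $U_k$.

Membership in $\mathcal Q_k$ is an LMI condition on Gram matrices [4]. Also, $f^2\mathcal Q_0\subset\mathcal Q_k$ for every real polynomial $f$ of degree at most $\lfloor k/2\rfloor$.

**Lemma 1.** The following hold for symmetric matrices of any size.

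(a) If all exponents of $E$ lie in $U_k+U_k$, then $E+|E|_1I\in\mathcal Q_k$.

(b) If a scalar polynomial $f$ is nonnegative on $\mathbb B$, and is either affine or of the form $b_0+b_1\theta_i^2$, then $fI\in\mathcal Q_0$.

(c) Let $G=\sum_{\alpha\in U}G_\alpha\theta^\alpha$ with $\|G_\alpha\|\le g_\alpha$, and put $M_i=\frac12\sum_\alpha\alpha_i(|\alpha|-1)g_\alpha$. For every $\eta\in\mathbb B$,

$$
G(\theta)-G(\eta)-\sum_i(\theta_i-\eta_i)\partial_iG(\eta)+\sum_iM_i(\theta_i-\eta_i)^2I\in\mathcal Q_0.
$$

**Proof.** We use two identities:

$$
fgB+\tfrac b2(f^2+g^2)I=\tfrac14(f+g)^2(bI+B)+\tfrac14(f-g)^2(bI-B), \tag{3}
$$

$$
1-(\theta_{j_1}\cdots\theta_{j_n})^2=\sum_{l=1}^n(1-\theta_{j_l}^2)(\theta_{j_1}\cdots\theta_{j_{l-1}})^2. \tag{4}
$$

The right-hand side of (3) is SOS when $\|B\|\le b$.

(a) Consider a term $B\theta^{\alpha+\alpha'}$ with $\alpha,\alpha'\in U_k$. Apply (3) with $f=\theta^\alpha$, $g=\theta^{\alpha'}$ and $b=\|B\|$. Then add $\frac b2(2-f^2-g^2)I$, which lies in $\mathcal Q_k$ by (4).

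(b) An affine $f=b_0+\sum b_i\theta_i$ satisfies $b_0\ge\sum|b_i|$, so we can apply (a) to its linear part. In the other case, $f=(b_0+b_1)\theta_i^2+b_0(1-\theta_i^2)$.

(c) Write $\theta^\alpha=\theta_{j_1}\cdots\theta_{j_n}$ and $u_l=\theta_{j_l}-\eta_{j_l}$. Telescoping twice shows that the first-order Taylor remainder of $\theta^\alpha$ at $\eta$ is

$$
\sum_{l<l'}\theta_{j_1}\cdots\theta_{j_{l-1}}\,u_lu_{l'}\prod_{s>l,\ s\ne l'}\eta_{j_s}.
$$

Multiply each term by $G_\alpha$ and apply (3) with $f=\theta_{j_1}\cdots\theta_{j_{l-1}}u_l$, $g=u_{l'}$ and $b=g_\alpha$. By (4), we may replace $f^2$ with $u_l^2$. Every monomial in the squared factors divides $\theta^\alpha$, and each position $l$ occurs in $n-1$ pairs. Summation gives the claim. □

## 3. THE PROPOSED APPROACH

### 3.1 Construction of an approximate problem

A *division* $\Delta=\{\Theta^{[j]}\}_{j=1}^J$ is a family of intervals $\Theta^{[j]}=\prod_i[\underline\theta_i^{[j]},\overline\theta_i^{[j]}]$ with nonempty, pairwise disjoint interiors and union $\Theta$. Its maximum radius is

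$$
h=\max_{i,j}\tfrac12\big(\overline\theta_i^{[j]}-\underline\theta_i^{[j]}\big).
$$

For $k\ge0$, let $P(\Delta,k)$ be the SDP that minimizes $c^Tx$ subject to

$$
F(x,\phi^{[j]}(\theta),\theta)=S_0^{[j]}(\theta)+\sum_{i=1}^p(\theta_i-\underline\theta_i^{[j]})(\overline\theta_i^{[j]}-\theta_i)S_i^{[j]}(\theta),\qquad j=1,\dots,J.
$$

Here each $\phi^{[j]}$ is a polynomial of total degree at most $k$, and each $S_i^{[j]}$ is SOS with respect to $U_k$. This is the approximate problem of [1] with a particular choice of monomial bases. Every feasible point gives a feasible point of (1), so $\inf P(\Delta,k)\ge v_{\rm opt}$.

### 3.2 An upper bound on the approximation error

**Assumption 1.**

(a) There are $x_0$, $\phi_0$ and $\epsilon_0>0$ such that $F(x_0,\phi_0(\theta),\theta)\succeq\epsilon_0I$ on $\Theta$.

(b) There are compact sets $\mathcal X$ and $\mathcal A$ with the following property. For $0\le\epsilon\le\epsilon_0$ and $v\in\mathbb R$, if some $(x,\phi)$ satisfies $c^Tx\le v$ and $F(x,\phi(\theta),\theta)\succeq\epsilon I$ on $\Theta$, then some such pair has $x\in\mathcal X$ and $\phi(\Theta)\subset\mathcal A$.

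This is Assumption 1(a),(b) of [1], with compact sets in place of balls. The pointwise strict feasibility assumed there gives a uniform margin, with a piecewise constant $\phi_0$, by compactness of $\Theta$.

Expand $F=\sum_\alpha F_\alpha(x,a)\theta^\alpha$, put $f_\alpha=\max_{\mathcal X\times\mathcal A}\|F_\alpha\|$, and define

$$
L=\sum_{i=1}^p\max_{\mathcal X\times\mathcal A\times\Theta}\Big\|\frac{\partial F}{\partial\theta_i}\Big\|,\qquad
M=\sum_\alpha\binom{|\alpha|}2f_\alpha,\qquad
\kappa=\frac{c^Tx_0-v_{\rm opt}}{\epsilon_0}.
$$

Let $\rho\ge1$ be an integer such that all $F_\alpha$ with $\alpha\ne0$ vanish outside a leading principal block of size at most $\rho$. The choice $\rho=m$ is always allowed.

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, and define $\mathcal E$ by (2). For every $k\ge0$ and every division with $C\mathcal E\le\epsilon_0$,

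$$
0\le\inf P(\Delta,k)-v_{\rm opt}\le C\kappa\left(Lh\frac{\sqrt{q\ell}}{k+1}+Mh^2\frac{q^2}{(k+1)^2}\right). \tag{5}
$$

For $k=0$, the bound is $C\kappa(Lh+Mh^2)$. After parameters absent from $F$ are discarded, the bases used in [1] contain $U_0$. Thus Theorem 2 of [1] follows. For a fixed problem, (5) is $O(h/(k+1))$.

Now suppose that $F$ is affine in $\theta$, so that $d=1$ and $M=0$. Since $q\le k+1$, the right-hand side of (5) is at most

$$
C\kappa Lh\sqrt{\frac{1+\log\rho}{k+1}}.
$$

Let $0<\epsilon<1$ with $\epsilon L\le\epsilon_0$. Then the undivided region and $k=O((1+\log\rho)/\epsilon^2)$ give an error at most $\epsilon\kappa L$. The size of this SDP is polynomial in $m$, the dimensions of $x$ and $\phi$, and $(p+1)^{k+1}$. For fixed $\rho$ and $\epsilon$, it is therefore polynomial in $p$.

The next theorem shows that both terms of (5) are needed.

**Theorem 3.** There is an absolute constant $c_*>0$ with the following property. Let $k\ge0$, and let $\Delta$ contain a cube whose radius is the maximum radius $h$. Then there are problems (1) with diagonal $F$, satisfying Assumption 1 with $\epsilon_0=1$, $\kappa\le4$ and $L\le1$, as follows.

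(a) For each $\rho\ge4q^2$, there is one that is affine in $\theta$ and satisfies

$$
\inf P(\Delta,k)-v_{\rm opt}\ge c_*h\sqrt{q\ell}/K.
$$

(b) There is one that is quadratic in $\theta$, has $\rho=1$ and $M\le1$, and satisfies

$$
\inf P(\Delta,k)-v_{\rm opt}\ge c_*h^2q^2/K^2.
$$

Both bounds remain true if the SOS constraints are replaced by positive semidefiniteness on each subregion.

An algebraic rate survives without the boundedness assumption.

**Corollary 4.** Suppose only that Assumption 1(a) holds and $v_{\rm opt}$ is finite. Then there are problem-dependent constants $C',\gamma>0$ such that $\inf P(\Delta,k)-v_{\rm opt}\le C'(h/K)^\gamma$ whenever $h/K$ is sufficiently small.

### 3.3 A proof of the main theorem

We first prove a statement on the cube $\mathbb B$ and then apply it to each subregion. Until the proof of Theorem 2, the symbols $L$, $M$ and $\mathcal E$ refer to the matrix $G$ below, and $O(\cdot)$ hides only absolute constants.

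**Proposition 5.** Let $G(a,\theta)=\sum_{\alpha\in U}G_\alpha(a)\theta^\alpha$ be symmetric and affine in $a$, with $\theta$ entering only a leading block of size at most $\rho$. Let $\mathcal A$ be compact. Suppose that for each $\eta\in\mathbb B$ there is $a\in\mathcal A$ with $G(a,\eta)\succeq O$. Suppose also that $\|\partial_iG\|\le L_i$ on $\mathcal A\times\mathbb B$ and $\|G_\alpha\|\le g_\alpha$ on $\mathcal A$. Put

$$
L=\sum_iL_i,\qquad M=\sum_\alpha\binom{|\alpha|}2g_\alpha,\qquad \mathcal E=L\frac{\sqrt{q\ell}}K+M\frac{q^2}{K^2}.
$$

Then some polynomial $\phi$ of total degree at most $k$ satisfies $G(\phi(\theta),\theta)+C\mathcal EI\in\mathcal Q_k$, where $C$ is an absolute constant.

We need two lemmas. The first describes an unbiased noisy observation of one coordinate.

**Lemma 6.** Let $n\ge1$ be an integer and put $\sigma=15/(n+2)$. There are complex power series $\psi_j(z)$ and numbers $y_j\in[-4,4]$, $0\le j\le n+2$, such that $\sum_j|\psi_j|_2^2\le10^n$ and, for $z\in[-1,1]$,

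$$
\sum_j|\psi_j(z)|^2=1,\qquad\sum_j|\psi_j(z)|^2y_j=z,\qquad
V(z):=\sum_j|\psi_j(z)|^2(y_j-z)^2\le\sigma^2.
$$

Moreover, $V$ is an even polynomial of degree at most two.

**Proof.** Put $b_l=\sqrt{2/(n+2)}\sin\frac{(l+1)\pi}{n+2}$ for $0\le l\le n$, and $b_l=0$ otherwise. Let $\gamma_s=\sum_lb_lb_{l+s}$. Then $\gamma_0=1$ and $\gamma_1=\cos\frac\pi{n+2}\ge\frac12$. Since $2(1-\gamma_s)=\sum_l(b_l-b_{l+s})^2$, the triangle inequality gives $0\le1-\gamma_2\le4(1-\gamma_1)$.

Write $z=2\sin t$ with $|t|\le\pi/6$. The power series

$$
\chi(z)=e^{\mathrm it}=\sqrt{1-z^2/4}+\mathrm iz/2
$$

has $|\chi|_2=3$ by the binomial expansion. With $t_j=2\pi j/(n+3)$, define

$$
\psi_j=\frac1{\sqrt{n+3}}\sum_{l=0}^nb_le^{-\mathrm ilt_j}\chi^l,\qquad y_j=\frac{2\sin t_j}{\gamma_1}.
$$

The Cauchy–Schwarz inequality gives $\sum_j|\psi_j|_2^2\le\sum_{l=0}^n9^l\le10^n$. Orthogonality of the roots of unity gives

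$$
\sum_j|\psi_j(z)|^2e^{\mathrm ist_j}=\gamma_se^{\mathrm ist},\qquad s=0,1,2.
$$

The cases $s=0,1$ prove the first two identities. The case $s=2$ gives

$$
V(z)=\frac{2(1-\gamma_2)+(\gamma_2-\gamma_1^2)z^2}{\gamma_1^2}
\le\frac{10(1-\gamma_1)}{\gamma_1^2}\le\frac{20\pi^2}{(n+2)^2}\le\sigma^2.\qquad\square
$$

The second lemma is a standard form of the matrix multiplicative weights inequality (cf. [9]).

**Lemma 7.** Let $H_1,\dots,H_T$ be symmetric matrices of size $m'$, and let $\beta>0$. Put $X_t=\exp(-\beta\sum_{s<t}H_s)$ and $Y_t=X_t/\operatorname{tr}X_t$. Then

$$
\lambda_{\min}\Big(\sum_tH_t\Big)\ge\sum_t\langle Y_t,H_t\rangle-\frac{\log m'}\beta-\frac\beta2\sum_t\|H_t\|^2.
$$

**Proof.** The Golden–Thompson inequality, followed by Hoeffding's lemma in an eigenbasis of $H_t$, gives

$$
\frac{\operatorname{tr}X_{t+1}}{\operatorname{tr}X_t}\le\langle Y_t,e^{-\beta H_t}\rangle\le\exp\big(-\beta\langle Y_t,H_t\rangle+\tfrac12\beta^2\|H_t\|^2\big).
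$$

Multiply over $t$, and use $\operatorname{tr}X_1=m'$ and $\operatorname{tr}X_{T+1}\ge\exp(-\beta\lambda_{\min}(\sum_tH_t))$. □

**Proof of Proposition 5.** Choose $a_0\in\mathcal A$ with $G(a_0,0)\succeq O$. We have

$$
|G(a_0,\cdot)-G(a_0,0)|_1\le L+M. \tag{6}
$$

If $k<10$, then $L+M\le100\mathcal E$, and $\phi=a_0$ works by Lemma 1(a). It also works if $L=0$, because $G(a_0,\cdot)$ is then constant. Assume from now on that $k\ge10$ and $L>0$.

Put $\lambda_i=L_i/L$ and $B_i=B_i(a,\eta)=\partial_iG(a,\eta)/\lambda_i$, with $B_i=O$ if $\lambda_i=0$. Consider the compact set

$$
\Gamma=\{(a,\eta)\in\mathcal A\times\mathbb B:\ G(a,\eta)\succeq O\}.
$$

For $(a,\eta)\in\Gamma$, we have $\|B_i\|\le L$, and Lemma 1(c) gives

$$
G(a,\theta)-\sum_i\lambda_i(\theta_i-\eta_i)B_i+\sum_iM_i(\theta_i-\eta_i)^2I\in\mathcal Q_0,\qquad\sum_iM_i=M. \tag{7}
$$

*Step 1: a random experiment.* To *observe coordinate $i$* means to draw an index $j$ with probability $|\psi_j(\theta_i)|^2$ and report $y_j$. All draws are independent. We start as follows.

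- If $k\ge20p$, take $n=\lfloor k/(20p)\rfloor$ and $T=p$. Observe every coordinate once, call the resulting vector $\hat\theta$, and put $V_0=V$.
- If $k<20p$, take $n=1$ and $T=\lfloor k/10\rfloor$. Make no initial observations, and put $\hat\theta=0$ and $V_0(z)=z^2$.

Then, for $t=1,\dots,T$, draw $i_t$ with distribution $(\lambda_i)$ and observe that coordinate. Call the report $y^{(t)}$.

In both cases there are at most $k/(10n)$ observations, and

$$
T\ge q/20,\qquad 1/k\le\sigma\le\min\{5,\,300q/K\}. \tag{8}
$$

For $\theta\in\mathbb B$, the mean of $(\theta_i-\hat\theta_i)^2$ is $V_0(\theta_i)\le\sigma^2$.

Let $\omega$ denote the list of all indices drawn. It ranges over a finite set. Its probability is $w_\omega(\theta)=\Psi_\omega\overline{\Psi}_\omega$, where the bar conjugates coefficients. The series $\Psi_\omega$ is the product of the factors $\psi_j(\theta_i)$ for the observations and the factors $\sqrt{\lambda_{i_t}}$. By Lemma 6,

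$$
\sum_\omega w_\omega=1,\qquad\sum_\omega|\Psi_\omega|_2^2\le10^{k/10}\le2^{k/3}. \tag{9}
$$

*Step 2: a certificate for each outcome.* We construct vectors $a_\omega$, symmetric polynomial matrices $Z_\omega$ of degree at most two, and a number $0\le\epsilon_1=O(\mathcal E)$ such that

$$
G(a_\omega,\theta)+Z_\omega(\theta)+\epsilon_1I\in\mathcal Q_0, \tag{10}
$$

$$
\sum_\omega w_\omega Z_\omega=O,\qquad|Z_\omega|_1=O(kL+M). \tag{11}
$$

It suffices to check the identity in (11) for $\theta\in\mathbb B$, where it says that $Z_\omega(\theta)$ has mean zero.

**Case 1: $\ell=q$.** Let $\eta$ be the point of $\mathbb B$ nearest to $\hat\theta$, and choose $(a_\omega,\eta)\in\Gamma$. Put $\nu_i=M_i+L\lambda_i/(2\sigma)$. The following matrices lie in $\mathcal Q_0$:

$$
\sum_i\lambda_i\Big[(\theta_i-\eta_i)B_i+\frac L2\Big(\frac{(\theta_i-\eta_i)^2}\sigma+\sigma\Big)I\Big],
$$

$$
\sum_i\nu_i\big[(\theta_i-\hat\theta_i)^2-(\theta_i-\eta_i)^2\big]I,\qquad
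\sum_i\nu_i\big[\sigma^2-V_0(\theta_i)\big]I.
$$

For the first, use (3). For the other two, use Lemma 1(b), noting that the second is affine and nonnegative on $\mathbb B$. Adding them to (7) gives (10) with

$$
Z_\omega=\sum_i\nu_i\big[(\theta_i-\hat\theta_i)^2-V_0(\theta_i)\big]I,\qquad\epsilon_1=L\sigma+M\sigma^2.
$$

This $Z_\omega$ has mean zero. The required estimates follow from (8), $|\hat\theta_i|\le4$ and $|V_0|_1\le50$.

**Case 2: $\ell=1+\log\rho$.** Put

$$
\beta=\frac{\sqrt{\ell/T}}{L\sigma},\qquad\nu_i=M_i+\tfrac12\beta L^2\lambda_i,\qquad m'=\min\{\rho+1,m\}.
$$

Note that $\log m'\le\ell$. We define matrices $H_t$ recursively, all supported on the parameter-dependent block. Given $H_1,\dots,H_{t-1}$, form $Y_t$ as in Lemma 7 on the leading block of size $m'$, and pad it with zeros.

For $(a,\eta)\in\Gamma$, the function

$$
f_{a,\eta}(\theta)=\sum_i\lambda_i(\theta_i-\eta_i)\langle Y_t,B_i\rangle+\sum_i\nu_i\big[(\theta_i-\hat\theta_i)^2-(\theta_i-\eta_i)^2\big]
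$$

is affine in $\theta$. At each $\theta\in\mathbb B$, one of these functions is nonnegative, since we can choose a pair with $\eta=\theta$. Their convex hull is compact. By the minimax theorem, there is a finitely supported probability measure $\mu_t$ on $\Gamma$ such that

$$
\mu_t[f_{a,\eta}]\ge0\quad\text{on }\mathbb B, \tag{12}
$$

where $\mu_t[\cdot]$ denotes the average over $(a,\eta)$. We choose $\mu_t$ as a function of the indices drawn before round $t$. It does not otherwise depend on $\theta$. Define

$$
a_t=\mu_t[a],\qquad H_t=\mu_t\big[(y^{(t)}-\eta_{i_t})B_{i_t}\big],\qquad e_t=\mu_t\big[(y^{(t)}-\eta_{i_t})^2\big].
$$

Then $\|H_t\|^2\le L^2e_t$. Put $D_{t,i}(\theta)=\mu_t[(\theta_i-\eta_i)^2]$. By Lemma 6, the conditional means of $H_t$ and $e_t$, given the earlier draws, are

$$
\bar H_t(\theta)=\mu_t\Big[\sum_i\lambda_i(\theta_i-\eta_i)B_i\Big],\qquad
\bar e_t(\theta)=\sum_i\lambda_i\big(D_{t,i}(\theta)+V(\theta_i)\big).
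$$

Each of the following four matrices lies in $\mathcal Q_0$:

$$
\frac1T\sum_t\Big[G(a_t,\theta)-\bar H_t+\sum_iM_iD_{t,i}I\Big],
$$

$$
\frac1T\sum_t\Big[H_t-\langle Y_t,H_t\rangle I+\tfrac12\beta L^2e_tI\Big]+\frac\ell{\beta T}I,
$$

$$
\frac1T\sum_t\Big[\langle Y_t,\bar H_t\rangle+\sum_i\nu_i\big((\theta_i-\hat\theta_i)^2-D_{t,i}\big)\Big]I,
$$

$$
\sum_i\Big[\tfrac12\beta L^2\lambda_i\big(\sigma^2-V(\theta_i)\big)+\nu_i\big(\sigma^2-V_0(\theta_i)\big)\Big]I.
$$

The first is an average of (7). The second is a constant positive semidefinite matrix by Lemma 7. Indeed, if $m'<m$, the leading block of $\sum_tH_t$ contains a zero row, so it has the same least eigenvalue as the full matrix. The third lies in $\mathcal Q_0$ by (12) and Lemma 1(b), and the fourth by Lemma 1(b).

Their sum is the matrix in (10), with $a_\omega=T^{-1}\sum_ta_t$ and

$$
\begin{aligned}
Z_\omega={}&\frac1T\sum_t\Big[H_t-\bar H_t-\langle Y_t,H_t-\bar H_t\rangle I+\tfrac12\beta L^2(e_t-\bar e_t)I\Big]\\
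&+\sum_i\nu_i\big[(\theta_i-\hat\theta_i)^2-V_0(\theta_i)\big]I,\\
\epsilon_1={}&\frac\ell{\beta T}+(\beta L^2+M)\sigma^2=2L\sigma\sqrt{\ell/T}+M\sigma^2.
\end{aligned}
$$

Since $Y_t$ is determined before round $t$, the matrix $Z_\omega$ has mean zero. By (8), $\epsilon_1=O(\mathcal E)$ and $\beta L^2=O(kL)$. Finally, the quantities $|y_j|$, $|\eta_i|$, $|V|_1$ and $|V_0|_1$ are bounded by absolute constants. Hence $|Z_\omega|_1=O(L+\beta L^2+M)$, which proves (11).

*Step 3: passage to polynomials.* Let $\tilde\Psi_\omega$ be the Taylor polynomial of $\Psi_\omega$ of total degree $\lfloor k/2\rfloor$. Put

$$
\tilde w_\omega=(\operatorname{Re}\tilde\Psi_\omega)^2+(\operatorname{Im}\tilde\Psi_\omega)^2.
$$

We have $|\Psi_\omega-\tilde\Psi_\omega|_1\le2^{-\lfloor k/2\rfloor-1}|\Psi_\omega|_2$. Therefore (9) gives

$$
\sum_\omega|w_\omega-\tilde w_\omega|_1\le2^{-\lfloor k/2\rfloor}2^{k/3}\le\tau:=2^{1-k/6}. \tag{13}
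$$

Define

$$
\hat w_\omega=\frac{\tilde w_\omega}{1+\tau},\qquad r=1-\sum_\omega\hat w_\omega,\qquad\phi=\sum_\omega\hat w_\omega a_\omega+ra_0.
$$

The degree of $\phi$ is at most $k$. We have $(1+\tau)r=\tau+(1-\sum_\omega\tilde w_\omega)$ and $|1-\sum_\omega\tilde w_\omega|_1\le\tau$. Thus $|r|_1\le2\tau$, and $r$ lies in the scalar cone $\mathcal Q_k$ by Lemma 1(a).

Since $G$ is affine in $a$,

$$
G(\phi(\theta),\theta)+\epsilon_1I=\sum_\omega\hat w_\omega\big[G(a_\omega,\theta)+Z_\omega+\epsilon_1I\big]+r\big[G(a_0,0)+\epsilon_1I\big]+E,
$$

where

$$
E=r\big[G(a_0,\theta)-G(a_0,0)\big]-\sum_\omega\hat w_\omega Z_\omega.
$$

The terms preceding $E$ lie in $\mathcal Q_k$, and the exponents of $E$ lie in $U_k+U_k$. By (11), $\sum_\omega\tilde w_\omega Z_\omega=\sum_\omega(\tilde w_\omega-w_\omega)Z_\omega$. Together with (6) and (13), this gives

$$
|E|_1=O\big(\tau(kL+M)\big)=O(L/K+M/K^2)=O(\mathcal E).
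$$

Applying Lemma 1(a) to $E$ completes the proof. □

**Proof of Theorem 2.** We return to the constants of Section 3.2 and put $\epsilon=C\mathcal E\le\epsilon_0$. Fix any $v>v_{\rm opt}+\kappa\epsilon$. Combine a nearly optimal solution of (1) with $(x_0,\phi_0)$, giving the latter weight $\epsilon/\epsilon_0$. This yields a pair $(x,\phi)$ with $c^Tx\le v$ and $F\succeq\epsilon I$ on $\Theta$. By Assumption 1(b), we may take $x\in\mathcal X$ and $\phi(\Theta)\subset\mathcal A$.

Parametrize a subregion by $\theta_i=\theta_i^c+h_iz_i$, $z\in\mathbb B$. Then $h_i\le h$ and $|\theta_i^c|+h_i\le1$. Put

$$
G(a,z)=F(x,a,\theta(z))-\epsilon I.
$$

This matrix satisfies the feasibility hypothesis of Proposition 5, and its first-order constant is at most $Lh$. As the bounds $g_\alpha$, take the coefficients of

$$
g(z)=\sum_\alpha f_\alpha\prod_i(|\theta_i^c|+h_iz_i)^{\alpha_i}.
$$

The product rule gives

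$$
\sum_\alpha\binom{|\alpha|}2g_\alpha=\frac12\frac{d^2}{ds^2}g(s,\dots,s)\Big|_{s=1}\le Mh^2.
$$

Proposition 5 therefore supplies a polynomial $\tilde\phi$ of degree at most $k$ with $F(x,\tilde\phi(z),\theta(z))\in\mathcal Q_k$.

The change of variables preserves the span of the monomials with exponents in $U_k$. It turns $h_i^2(1-z_i^2)$ into $(\theta_i-\underline\theta_i)(\overline\theta_i-\theta_i)$. Doing this on every subregion shows that $x$ is feasible for $P(\Delta,k)$. Letting $v$ decrease to $v_{\rm opt}+\kappa\epsilon$ proves (5). □

**Proof of Corollary 4.** For $0<\epsilon\le\epsilon_0/2$, the same convex combination gives an $x$ with $c^Tx\le v_{\rm opt}+(2\kappa+1)\epsilon$ and margin $2\epsilon$. By continuity and compactness of $\Theta$, finitely many values of $a$ suffice to achieve margin $\epsilon$ everywhere.

Let $R(\epsilon)$ be the infimum of the numbers $R\ge1$ for which some $x$ satisfies

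$$
\|x\|\le R,\qquad c^Tx\le v_{\rm opt}+(2\kappa+1)\epsilon,\qquad
\forall\theta\in\Theta\ \exists a:\ \|a\|\le R,\ F(x,a,\theta)\succeq\epsilon I.
$$

This function is finite, and it is semialgebraic by the Tarski–Seidenberg theorem. Semialgebraic functions have polynomial growth [14], so $R(\epsilon)\le\epsilon^{-\nu}$ for some $\nu>0$ and all small $\epsilon$.

Repeat the preceding proof with balls of radius $R(\epsilon)+1$. Then $C\mathcal E\le C''\epsilon^{-\nu}h/K$ for a problem-dependent $C''>0$. The corresponding $x$ is feasible for $P(\Delta,k)$ whenever this quantity is at most $\epsilon$. Take $\epsilon=(C''h/K)^{1/(1+\nu)}$. □

## 4. WORST-CASE EXAMPLES

### 4.1 A fixed problem with error of order $h/(k+1)$

Let $\Theta=[-1,1]$, and minimize a scalar $x$ with

$$
F(x,a,\theta)=\operatorname{diag}\big(x+\theta(a-1),\ x+\theta(a+1),\ 1-a,\ 1+a\big).
$$

Assumption 1 holds with $x_0=2$, $\phi_0=0$, $\epsilon_0=1$, $\mathcal X=[0,3]$ and $\mathcal A=[-1,1]$. The optimal value is zero, attained by $\phi=\operatorname{sign}\theta$.

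Suppose that $[-h,h]$ is a subregion and that $(x,\phi)$ is feasible there, with $\deg\phi\le k$. Put $\delta=h\sin\frac1{2K}$. Bernstein's inequality $|\phi'(\theta)|\le k/\sqrt{h^2-\theta^2}$ gives $\phi(\delta)-\phi(-\delta)\le1$. Hence

$$
2x\ge\delta(1-\phi(\delta))+\delta(1+\phi(-\delta))\ge\delta.
$$

The error is thus at least $h/(5K)$ for every $k$ and every such division.

### 4.2 Dependence on the dimensions

The proof of Theorem 3 rests on the following lemma. It says that a polynomial partition of unity cannot detect the signs of a point close to the origin.

**Lemma 8.** Let $1\le s\le K$ and $\delta=10^{-6}s/K$. Let $w_\zeta$, $\zeta\in\{\pm1\}^s$, be polynomials of total degree at most $k$ that are nonnegative on $[-1,1]^s$ and sum to one. If $\xi$ is uniform on $\{\pm1\}^s$, then

$$
\mathbb E\sum_\zeta w_\zeta(\delta\xi)\,\xi^T\zeta\le s/8.
$$

**Proof.** We use two classical facts.

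- If a real univariate polynomial of degree at most $k$ is bounded in absolute value by one on $[-1,1]$, then its $j$th coefficient has absolute value at most $k^j/j!$. This follows from V. A. Markov's coefficient inequality [15].
- If $f$ has degree at most $N$ on $\{\pm1\}^s$, then $\|f\|_{L^r}\le(r-1)^{N/2}\|f\|_{L^2}$ for $r\ge2$, and $\|f\|_{L^2}\le e^N\|f\|_{L^1}$, for the uniform measure [16, Theorems 9.21 and 9.22].

Put $N=\lfloor10^{-4}s\rfloor$, so that $k\delta\le(N+1)/100$. Let $f_\zeta(\xi)$ be the degree-$N$ Taylor polynomial of $w_\zeta$ at the origin, evaluated at $\delta\xi$. For fixed $\xi$, apply the first fact to $t\mapsto\sum_\zeta\pm w_\zeta(t\xi)$ for every choice of signs. This gives

$$
\sum_\zeta|w_\zeta(\delta\xi)-f_\zeta(\xi)|\le\sum_{j>N}\frac{(k\delta)^j}{j!}\le\sum_{j\ge1}(e/100)^j<0.03.
$$

In particular, $\sum_\zeta\|f_\zeta\|_{L^1}\le1.03$.

If $N=0$, then $\mathbb E[f_\zeta(\xi)\,\xi^T\zeta]=0$. Otherwise put $r=4N$. Hölder's inequality, interpolation and the second fact give

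$$
\big|\mathbb E[f_\zeta(\xi)\,\xi^T\zeta]\big|
\le\|f_\zeta\|_{L^1}^{1-2/r}\|f_\zeta\|_{L^2}^{2/r}\sqrt{rs}
\le2\sqrt{eNs}\,\|f_\zeta\|_{L^1}.
$$

The expectation in the lemma is therefore at most $0.03s+2.06\sqrt{eNs}<s/8$. □

**Proof of Theorem 3.** Let $\theta^c$ be the center of the cube in $\Delta$, and put $z=(\theta-\theta^c)/h$. Both examples depend only on the first $s\le q$ coordinates. We fix the others at the center and take $\delta$ as in Lemma 8.

For a finite set $\mathcal I$, let $\pi=(\pi_\iota)_{\iota\in\mathcal I}$ be a vector with sum one. All but one of its entries form the variable $a$. Write $\pi[\cdot]$ for the $\pi$-weighted sum over $\mathcal I$. We minimize a scalar $x$ with

$$
F=\operatorname{diag}\big((x+g(\pi,\theta))_{g\in\mathcal G},\ (|\mathcal I|\pi_\iota)_{\iota\in\mathcal I}\big).
$$

Let $\mathcal A$ be the simplex on which $\pi\ge0$. In each example, $|g|\le3$ on $\mathcal A\times\Theta$ for all $g\in\mathcal G$, and feasibility forces $x\ge0$. Thus Assumption 1 holds with $x_0=4$, uniform $\pi$, $\epsilon_0=1$ and $\mathcal X=[0,4]$. In particular, $\kappa\le4$.

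(a) Put $b=\min\{q,\lfloor\frac12\log_2\rho\rfloor\}$. Let $n$ be the largest power of two not exceeding $q/b$, and put $s=bn$. Then $q/2<s\le q$ and $b\ge\ell/4$.

Let $W$ be an $n\times n$ Hadamard matrix with rows $W_j$. Let $\mathcal H$ consist of all vectors $(\pm W_j,\dots,\pm W_j)\in\{\pm1\}^s$, where $1\le j\le n$ and the $b$ signs are arbitrary. Then $|\mathcal H|=n2^b\le q\sqrt\rho\le\rho/2$.

Let $\mathcal I$ consist of the pairs $(\zeta,S)$ with $\zeta\in\{\pm1\}^s$ and $S\subset\{1,\dots,s\}$. Let $\mathcal G$ consist of

$$
g_0=\frac hs\,\pi\Big[\sum_{i\in S}(\zeta_iz_i-2\delta)\Big],\qquad
g_u=\frac hs\,\pi\Big[\sum_{i\le s,\ i\notin S}u_i(z_i-2\delta\zeta_i)\Big]\quad(u\in\mathcal H).
$$

At most $\rho$ entries of $F$ depend on $\theta$, and $L\le1$. Since $\mathcal H=-\mathcal H$, feasibility implies $|g_u|\le x$.

We have $v_{\rm opt}=0$. Indeed, take $S=\{i\le s:|z_i|\ge2\delta\}$ and $\zeta_i=\operatorname{sign}z_i$ on $S$. Let the remaining $\zeta_i$ be independent with means $z_i/(2\delta)$. This piecewise polynomial distribution gives $g_0\ge0$ and $g_u=0$.

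Now let $(x,\pi)$ be feasible on the cube, with $\deg\pi\le k$. At $z=\delta\xi$, $\xi\in\{\pm1\}^s$, the constraint $x+g_0\ge0$ gives $(h\delta/s)\pi[|S|]\le x$. Put $y=y(\xi)=\xi-2\pi[\zeta]$. For every $u\in\mathcal H$,

$$
\frac{h\delta}s|u^Ty|\le|g_u|+\frac{3h\delta}s\pi[|S|]\le4x. \tag{14}
$$

Let $\hat y$ and $\hat\xi$ be obtained by applying the orthogonal matrix $W/\sqrt n$ to each block. Maximize (14) over the signs in $u$, and then sum over the $n$ rows of $W$. This gives

$$
\sum_i|\hat y_i|\le\frac{4xs\sqrt n}{h\delta}.
$$

Also, $\sum_i\hat y_i^2\le9s$ and $\mathbb E\hat\xi_i^4\le3$. Lemma 8, applied to $w_\zeta=\sum_S\pi_{\zeta,S}$, gives $\mathbb E\,\xi^Ty\ge3s/4$. Using $|t|\le3+t^2/12$ and the Cauchy–Schwarz inequality, we obtain

$$
\frac{3s}4\le\mathbb E\,\hat\xi^T\hat y\le\frac{12xs\sqrt n}{h\delta}+\frac{\sqrt{3s}\cdot3\sqrt s}{12}.
$$

Consequently,

$$
x\ge\frac{h\delta}{48\sqrt n}=\frac{10^{-6}h\sqrt{sb}}{48K}.
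$$

Since $sb\ge q\ell/8$, this proves (a).

(b) Take $s=q$. Let $\mathcal I\subset\Theta$ be a finite set such that each point of $\Theta$ is within $h\delta/2$ of some $\eta\in\mathcal I$ in the maximum norm. Let $\mathcal G$ contain only

$$
g=-\frac1{4s}\,\pi\Big[\sum_{i\le s}(\theta_i-\eta_i)^2\Big].
$$

Then $\rho=1$, $L\le1$ and $M=1/4$. Choosing a nearest $\eta$ shows that $v_{\rm opt}\le h^2\delta^2/16$.

Let $(x,\pi)$ be feasible on the cube, with $\deg\pi\le k$. Group the points $\eta$ by the signs $\zeta_i$ of $\eta_i-\theta_i^c$, $i\le s$, counting zero as positive. By Lemma 8, at $z=\delta\xi$ the expected fraction of coordinates with $\zeta_i\ne\xi_i$ is at least $7/16$. Each such coordinate has $|\theta_i-\eta_i|\ge h\delta$. Hence $x\ge7h^2\delta^2/64$, and

$$
x-v_{\rm opt}\ge\frac{3h^2\delta^2}{64}=\frac{3\cdot10^{-12}}{64}\,\frac{h^2q^2}{K^2}.
$$

Neither argument used an SOS representation, which proves the last assertion. □

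## 5. CONCLUSION

Under the assumptions of Jennawasin and Oishi, the SOS approximation has an error of order $h/(k+1)$, and this order cannot be improved. For affine parameter dependence, the degree needed for a fixed normalized accuracy is independent of the number of parameters.

The full bound is attained up to absolute constants on divisions into cubes when $\rho\ge4q^2$. The examples contain a large parameter-independent block, so this sharpness concerns $\rho$ rather than the total size $m$. We leave open the optimal dependence on $m$ and on smaller $\rho$, and we have not optimized the absolute constants.
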